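\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\cconv}{\overline{conv}}


\begin{document}

\title[Universality of the block-iterative projection method]{Universality of the Block-Iterative Projection Method with Three Orthogonal Projections or Two Subgradient Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

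\begin{abstract}
The block-iterative projection (BIP) method of Aharoni and Censor, and its extension to continuous cutters by Censor, Reem and Zaknoon, converge for every choice of weights. We determine which maps these methods can approximate when auxiliary variables are allowed. Fix a nonempty closed convex set $Q\subseteq\R^n$, a bounded set of starting points, and an accuracy. We construct three closed convex sets in $\R^{3n+4}$, with intersection $Q$, such that every nonexpansive map which fixes $Q$ is approximated by a product of the three orthogonal projections. Only the control depends on the map. If $Q$ contains no line, then every continuous map which is merely Fej\'er monotone with respect to $Q$, and in particular every continuous cutter which fixes $Q$, is approximated by a product of two operators on $\R^{2n+2}$ with common fixed point set $Q$: the projection onto a half-space and the subgradient projection of a differentiable convex function. Neither class of maps can be enlarged. The numbers three and two cannot be lowered, in any dimension and with any weights.
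\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}
\subsection{Background and contributions}

Given operators $T_1,\ldots,T_m$ on $\R^n$, the \emph{common fixed point problem} asks for a point of $Q:=\bigcap_i\Fix(T_i)$. When the operators are orthogonal projections, this is the convex feasibility problem. The BIP method of Aharoni and Censor \cite{AC} solves the latter by applying relaxed weighted averages of the projections, with weights that may change freely from one iteration to the next. Censor, Reem and Zaknoon \cite{CRZ} proved that convergence persists when the projections are replaced by continuous cutters. Their principal examples are firmly nonexpansive operators, resolvents, and subgradient projections of differentiable convex functions.

Two questions arise from this extension. How much can the user achieve by choosing the weights? And which of the new operators let the method do something that orthogonal projections could not do?

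Two restrictions are evident. A finite run of the method is a continuous map which does not increase the distance to any point of $Q$. If the operators are firmly nonexpansive, then this map is also nonexpansive. We prove that, once auxiliary variables are allowed, there are no other restrictions, and we find the least number of operators for which this is true.

Theorem \ref{thm:proj} concerns orthogonal projections. For a given accuracy and a given bounded set of starting points, it provides \emph{one} feasibility problem, with \emph{three} sets and with solution set exactly $Q$, on which the original method of \cite{AC} imitates \emph{every} nonexpansive map that fixes $Q$. The map is selected by the control alone.

Theorem \ref{thm:sub} concerns subgradient projections. If $Q$ contains no line, then \emph{two} convex inequalities, one linear and one differentiable, suffice to imitate any continuous map which is Fej\'er monotone with respect to $Q$. Thus convexity of the constraint functions places no restriction on a finite run beyond continuity and Fej\'er monotonicity.

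Theorem \ref{thm:lower} shows that two orthogonal projections, or one subgradient projection, do not suffice, whatever the dimension and the weights. Corollary \ref{cor:shadow} passes from finite runs to whole sequences and their limits. Together, these results answer the second question as follows. Resolvents and firmly nonexpansive operators produce no behavior that orthogonal projections cannot imitate. Subgradient projections do produce new behavior, and, for $Q$ without lines, they can imitate all continuous cutters.

The results are structural. The sets and functions are built for the purpose and the controls are very long, so no computational advantage is claimed.

\subsection{Paper layout}
Section \ref{sec:Notation} fixes the notation, Section \ref{sec:BIP} recalls the method, and Section \ref{sec:Related} discusses earlier work. The two universality theorems are stated and proved in Sections \ref{sec:proj} and \ref{sec:sub}, which are independent of each other. Section \ref{sec:opt} contains the lower bounds, the consequences for infinite sequences, and concluding remarks.

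\section{Notation and basic definitions}\label{sec:Notation}

Let $X:=\R^n$, and let $Q\subseteq X$ be nonempty, closed and convex. We identify $\R^d$ with $\R^d\times\{0\}\subseteq\R^N$ whenever $d\le N$. For a nonempty closed convex set $C$, we write $P_C$ for the orthogonal projection and $d_C$ for the distance function. The epigraph of a function $g$ is denoted by $\epi g$, and $a_+:=\max\{a,0\}$.

An operator $T$ with $\Fix(T)\neq\emptyset$ is a \emph{cutter} if $\ip{x-Tx}{q-Tx}\le0$ for all $x$ and all $q\in\Fix(T)$. Firmly nonexpansive operators with a fixed point, such as orthogonal projections, are continuous cutters. If $f$ is convex and differentiable and $\{f\le0\}\ne\emptyset$, then the \emph{subgradient projection}
\[
G_f(x):=x-\frac{f(x)}{\|\nabla f(x)\|^2}\nabla f(x)\ \text{ if } f(x)>0,\qquad G_f(x):=x\ \text{ otherwise},
\]
is a continuous cutter with fixed point set $\{f\le0\}$. For these facts see \cite[Section 2]{CRZ} and \cite{Cegielski}.

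A self-map $T$ of a Euclidean space $Y\supseteq X$ is called \emph{Fej\'er} if $\|Ty-q\|\le\|y-q\|$ for all $y\in Y$ and $q\in Q$. Such a map fixes every point of $Q$. We set
\begin{align*}
\mathcal F(Q)&:=\{T:X\to X\mid T\text{ is continuous and Fej\'er}\},\\
\mathcal N(Q)&:=\{T:X\to X\mid T\text{ is nonexpansive and }Q\subseteq\Fix(T)\}\subseteq\mathcal F(Q).
\end{align*}
With $T\in\mathcal F(Q)$ we associate the maps $p(x):=(x+Tx)/2$ and $u(x):=(x-Tx)/2$. Then $x=p(x)+u(x)$, $Tx=p(x)-u(x)$, and
\begin{equation}\label{eq:pu}
\ip{u(x)}{p(x)-q}=\tfrac14\bigl(\|x-q\|^2-\|Tx-q\|^2\bigr)\ge0\qquad(q\in Q).
\end{equation}
If $T\in\mathcal N(Q)$, then the same identity gives
\begin{equation}\label{eq:mono}
\ip{u(x)-u(x')}{p(x)-p(x')}\ge0\qquad(x,x'\in X).
\end{equation}

In the proofs we translate $X$ so that $0\in Q$, and we fix $R>0$ such that the given bounded set of starting points lies within distance $R$ of the origin. We denote by $B_Y$ the closed ball of $Y$ with center $0$ and radius $R$, and put $\|F\|_Y:=\sup_{y\in B_Y}\|F(y)\|$. A Fej\'er self-map of $Y$ maps $B_Y$ into itself. For self-maps $F_i,F_i'$ of $B_Y$, induction gives the following two facts.
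\begin{itemize}
\item[(C1)] If all $F_i$ are nonexpansive, then $\|F_k'\cdots F_1'-F_k\cdots F_1\|_Y\le\sum_i\|F_i'-F_i\|_Y$.
\item[(C2)] If $F_1,\ldots,F_k$ are fixed and continuous, then $\|F_k'\cdots F_1'-F_k\cdots F_1\|_Y\to0$ as $\max_i\|F_i'-F_i\|_Y\to0$.
\end{itemize}

\section{The BIP method and its operators}\label{sec:BIP}

We use the method of \cite{CRZ} without perturbations.

\begin{alg}\label{alg:BIP}\textbf{The BIP method for continuous cutters}

\smallskip\noindent
\textbf{Input:} Continuous cutters $T_1,\ldots,T_m$ on a Euclidean space, with common fixed point set $Q$; a starting point $x^0$; a number $\tau\in(0,1]$; relaxation parameters $\lambda_k\in[\tau,2-\tau]$; weights $w_k(i)\ge0$ with $\sum_iw_k(i)=1$.

\smallskip\noindent
\textbf{Iterative step:} Set $x^{k+1}:=S_k(x^k)$, where
\[
S_k:=\Id+\lambda_k\sum_{i=1}^m w_k(i)(T_i-\Id).
\]
\end{alg}

By \cite[Theorem 5.1]{CRZ}, the sequence $(x^k)$ converges, and its limit lies in $Q$ if $\sum_kw_k(i)=\infty$ for every $i$. The definition of a cutter and the convexity of $\|\cdot\|^2$ give
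\begin{equation}\label{eq:energy}
\|x^{k+1}-q\|^2\le\|x^k-q\|^2-\lambda_k(2-\lambda_k)\sum_iw_k(i)\|T_ix^k-x^k\|^2\qquad(q\in Q).
\end{equation}

We call $S_{k-1}\cdots S_0$ a \emph{BIP operator} of the family $(T_i)$. A finite composition of the $T_i$ themselves is called a \emph{word}. Words are the BIP operators of the unrelaxed sequential method, in which $\lambda_k=1$ and a control selects one index at each iteration.

\begin{remark}\label{rem:necessary}
Suppose that $T:X\to X$ is a locally uniform limit on $X$ of BIP operators. The underlying families may vary and may act on spaces of any dimension containing $X$, provided that all their members fix $Q$. Then $T\in\mathcal F(Q)$ by \eqref{eq:energy}. If all the cutters are firmly nonexpansive, then every $S_k$ is nonexpansive, and so $T\in\mathcal N(Q)$. Theorems \ref{thm:proj} and \ref{thm:sub} are the converses of these two statements.
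\end{remark}

\begin{example}\label{ex:inversion}
If $Q$ is the closed unit ball, then $\mathcal N(Q)$ contains the retraction which sends each $x\notin Q$ to $x/\|x\|^2$. If $Q=\{0\}$, then $\mathcal N(Q)$ contains all linear isometries.
\end{example}

\begin{example}
Let $X=\R^2$ and $Q=\{0\}$. The map given in polar coordinates by $(r,\theta)\mapsto(r,2\theta)$ belongs to $\mathcal F(Q)\setminus\mathcal N(Q)$. It can therefore be approximated with two subgradient projections, but not with any number of resolvents.
\end{example}

\section{Related results}\label{sec:Related}

We list the closest work known to us, together with the ideas taken from it.

\textbf{(1)} The papers \cite{AC,CRZ}, and the extrapolated variant in \cite{CRZ2}, establish convergence. Structural properties of a single subgradient projection are studied by Bauschke, Wang, Wang and Xu \cite{BWWX}. Such an operator is a very special cutter, since its displacement is parallel to the gradient of a convex function. We know of no earlier description of the maps generated by subgradient projections.

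\textbf{(2)} Goujon \cite{Goujon}, and Murari, Furuya and Sch\"onlieb \cite{MFS2}, recently proved that neural networks with nonexpansive layers approximate all vector-valued nonexpansive maps; see \cite{MFS1} for the scalar case. Goujon lifts the data to a larger space and uses a chain of proximal maps, which he approximates through projections onto epigraphs and half-spaces. The principle that nonexpansive maps can be assembled from projections after a lifting should be credited to these works. There the number of distinct layers is unrestricted, and the layers need not have a prescribed common fixed point set. In Theorem \ref{thm:proj} every factor fixes all of $Q$, only three distinct factors occur, and the same three serve for all maps. Theorem \ref{thm:sub} concerns maps that no composition of nonexpansive layers can approximate.

\textbf{(3)} The coordinates $(p,u)$ are those of Minty \cite{Minty}. The motion in Lemma \ref{lem:dilation} starts from Alexander's continuous contraction \cite{Alexander}, known as the leapfrog lemma in work on the Kneser--Poulsen problem \cite{BC}. We add a rotation of the auxiliary coordinates. It makes every velocity an inward normal to the convex hull of $Q$ and the moving points, while $Q$ remains at rest.

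\textbf{(4)} The plan of Lemmas \ref{lem:nest} and \ref{lem:chain} is to replace many sets by a nested chain, and then the chain by two sets. This plan is due to Paszkiewicz. It was used for linear subspaces, in spaces of unbounded dimension, to construct products of projections which diverge in norm \cite{KM,KP}. Separated time scales also appear in Hundal's example \cite{Hundal}. Our version treats arbitrary closed convex sets, preserves the solution set, and needs only two additional dimensions.

\textbf{(5)} Gradient descent and alternating projections generate self-contracted sequences \cite{BD}: the distance to a later iterate does not increase until that iterate is reached. The proof of Theorem \ref{thm:lower} uses an approximate form of this property, which we establish for arbitrary weights and relaxations.

\section{The theorem for orthogonal projections and its proof}\label{sec:proj}

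\begin{theorem}\label{thm:proj}
Let $Q\subseteq\R^n$ be nonempty, closed and convex, let $K\subseteq\R^n$ be bounded, and let $\varepsilon>0$. There exist closed convex sets $C_1,C_2,C_3\subseteq\R^{3n+4}$, with $C_1\cap C_2\cap C_3=Q$, such that for every $T\in\mathcal N(Q)$ some word $W$ in $P_{C_1},P_{C_2},P_{C_3}$ satisfies
\[
\|Wx-Tx\|\le\varepsilon\qquad\text{for all }x\in K.
\]
One may take $C_1=\R^{3n+2}$ and $C_2=\R^{3n+3}$.
\end{theorem}

The constraint $C_2$ is redundant, since it contains $C_1$. Nevertheless, Theorem \ref{thm:lower} shows that it cannot be omitted.

The proof rests on four lemmas. The first approximates $T$ using many sets which contain $Q$. The others reduce the number of sets to three.

\begin{lemma}\label{lem:dilation}
Let $T\in\mathcal N(Q)$ and $\eta>0$. There are closed convex sets $D_1,\ldots,D_m\subseteq\R^{3n+2}$, each containing $Q$, such that $\|P_{D_m}\cdots P_{D_1}-T\|_X\le\eta$.
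\end{lemma}

\begin{proof}
Let $E:=X\times X\times\R\times\R$, and define $\phi:X\to E$ by
\[
\phi(x):=\bigl(u(x),\,p(x),\,1,\,\ip{u(x)}{p(x)}\bigr).
\]
This map is bounded on $B_X$, say by $c_0$. Let $\Pi$ be the orthogonal projection of $E$ onto its first factor. Let $\Omega$ be the skew-symmetric operator on $E$ defined by
\[
\ip{\Omega(u,p,a,b)}{(u',p',a',b')}=\tfrac12\bigl(\ip u{p'}-\ip{u'}p+ab'-a'b\bigr).
\]
Write $u,p,\phi$ for the values at $x$ and $u',p',\phi'$ for the values at $x'$. Then
\begin{equation}\label{eq:Omega}
\ip{\Omega\phi}{\phi'}=\tfrac12\ip{u+u'}{p'-p}.
\end{equation}

Fix $\delta>0$ with $2\delta c_0\le\eta/2$. For $t\in[-1,1]$ put
\[
\Sigma(t):=(1-t^2)\Pi+\delta^2\Id,\qquad J(t):=-t\Pi+\Omega.
\]
The operator $\Sigma(t)$ is positive definite, and $\dot\Sigma=J+J^*$. Let $M$ solve the linear differential equation $\dot M=M\Sigma^{-1}J$ with $M(-1)=\delta\,\Id$. Both $M^*M$ and $\Sigma$ solve
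\[
\dot\Xi=J^*\Sigma^{-1}\Xi+\Xi\Sigma^{-1}J,\qquad\Xi(-1)=\delta^2\Id.
\]
By uniqueness,
\begin{equation}\label{eq:M}
M^*M=\Sigma,\qquad\text{and hence}\qquad M^*\dot M=J.
\end{equation}

For $x\in B_X$ consider the smooth path
\[
z_t(x):=\bigl(p-tu,\ M(t)\phi\bigr)\in X\times E=\R^{3n+2}.
\]
Since $\Sigma(\pm1)=\delta^2\Id$, we have
\begin{equation}\label{eq:ends}
\|z_{-1}(x)-x\|\le\delta c_0,\qquad\|z_1(x)-Tx\|\le\delta c_0.
\end{equation}
For $x,x'\in B_X$, it follows from \eqref{eq:M}, \eqref{eq:Omega} and \eqref{eq:mono} that
\begin{align*}
\ip{\dot z_t(x)}{z_t(x')-z_t(x)}
&=\ip u{p-p'}+t\ip u{u'-u}+\ip{J\phi}{\phi'-\phi}\\
&=\ip u{p-p'}+\ip{\Omega\phi}{\phi'}\\
&=\tfrac12\ip{u-u'}{p-p'}\ge0.
\end{align*}
For $q\in Q$, it follows from \eqref{eq:M} and \eqref{eq:pu} that
\[
\ip{\dot z_t(x)}{q-z_t(x)}=\ip u{p-q}-t\|u\|^2-\ip{J\phi}\phi=\ip u{p-q}\ge0.
\]
Thus $-\dot z_t(x)$ lies in the normal cone at $z_t(x)$ of the set $D(t):=\cconv(Q\cup z_t(B_X))$. In other words,
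\[
P_{D(t)}\bigl(z_t(x)-s\dot z_t(x)\bigr)=z_t(x)\qquad(s\ge0).
\]
The second derivative $\ddot z_t(x)=(0,\ddot M(t)\phi)$ is bounded uniformly in $t$ and $x\in B_X$. Put $t_j:=-1+2j/m$ and $D_j:=D(t_j)$. By Taylor's formula,
\[
\|P_{D_j}z_{t_{j-1}}(x)-z_{t_j}(x)\|\le c_1/m^2,
\]
where $c_1$ does not depend on $x$, $j$ or $m$. Projections are nonexpansive, so \eqref{eq:ends} gives $\|P_{D_m}\cdots P_{D_1}x-Tx\|\le2\delta c_0+c_1/m$. It remains to take $m$ large.
\end{proof}

\begin{lemma}\label{lem:epi}
Let $Y$ be a Euclidean space, let $D\subseteq Y$ be closed and convex with $0\in D$, and let $0<\beta\le1$.
\begin{enumerate}
\item[(a)] The projection of $y\in Y$ onto $\epi(\beta d_D)\subseteq Y\times\R$ is $(y_\beta,\beta d_D(y_\beta))$, where
\[
y_\beta:=y+\frac{\beta^2}{1+\beta^2}(P_Dy-y).
\]
Consequently, $\|(P_YP_{\epi(\beta d_D)})^k-P_D\|_Y\to0$ as $k\to\infty$.
\item[(b)] Let $g:Y\to[0,\infty)$ be continuous and convex with $g(0)=0$. Put $E:=\epi g$ and $E':=\epi\max\{g,\beta d_D\}$. Then $\|P_{E'}-P_E\|_{Y\times\R}\le2R\sqrt\beta$.
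\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first component of the projection minimizes $z\mapsto\|z-y\|^2+\beta^2d_D(z)^2$. The gradient of this convex function is $2(z-y)+2\beta^2(z-P_Dz)$. It vanishes at $y_\beta$, because $P_Dy_\beta=P_Dy$. Each iteration divides the distance to $P_Dy$ by $1+\beta^2$.

(b) Let $\|z\|\le R$ and $P_Ez=(y,s)$. Then $d_D(y)\le\|y\|\le R$ and $s\ge0$, so $(y,s+\beta R)\in E'$. Hence $d_{E'}(z)\le d_E(z)+\beta R$. Since $E'\subseteq E$ and $d_E(z)\le R$,
\[
\|P_{E'}z-P_Ez\|^2\le d_{E'}(z)^2-d_E(z)^2\le3\beta R^2.\qedhere
\]
\end{proof}

For a chain $Z_1\subseteq\cdots\subseteq Z_m$ of closed convex sets containing $0$, write
\[
F_j:=P_{Z_j}P_{Z_{j+1}}\cdots P_{Z_m}\qquad(1\le j\le m),\qquad F_{m+1}:=\Id.
\]

\begin{lemma}\label{lem:nest}
Let $D_1,\ldots,D_m\subseteq Y$ be closed convex sets containing $Q$, and let $\eta>0$. There are closed convex sets $Z_1\subseteq\cdots\subseteq Z_m\subseteq Y\times\R$, with $Z_1\cap Y=Q$, and positive integers $\ell_j$, such that
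\[
\|(P_YF_j)^{\ell_j}-P_{D_j}\|_Y\le\eta\qquad(1\le j\le m).
\]
\end{lemma}

\begin{proof}
Put $\beta_1:=1$. Given $\beta_j$, let $E_j:=\epi(\beta_jd_{D_j})$. By Lemma \ref{lem:epi}(a), choose $\ell_j$ with $\|(P_YP_{E_j})^{\ell_j}-P_{D_j}\|_Y\le\eta/2$. Then choose $\beta_{j+1}\in(0,\beta_j)$ with $4R\ell_j\sqrt{\beta_{j+1}}\le\eta/2$. Set
\[
g_j:=\max\{\beta_jd_{D_j},\beta_{j+1}d_Q\},\qquad Z_j:=\epi g_j.
\]
Since $d_{D_j}\le d_Q$, we have $\beta_{j+1}d_Q\le g_j\le\beta_jd_Q$. Therefore the sets $Z_j$ increase with $j$, and $Z_1\cap Y=Q$.

For $y\in B_Y$, the point $(y,\beta_{j+1}R)$ lies in $Z_{j+1},\ldots,Z_m$. It is thus fixed by $F_{j+1}$, and so $\|F_{j+1}y-y\|\le2R\beta_{j+1}$. Together with Lemma \ref{lem:epi}(b), this gives
\[
\|P_YF_j-P_YP_{E_j}\|_Y\le2R\beta_{j+1}+2R\sqrt{\beta_{j+1}}\le\frac{\eta}{2\ell_j}.
\]
The assertion follows from (C1).
\end{proof}

\begin{lemma}\label{lem:chain}
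Let $Z_1\subseteq\cdots\subseteq Z_m$ be closed convex subsets of a Euclidean space $Y'$, with $0\in Z_1$, and let $\eta>0$. There are a closed convex set $C\subseteq Y'\times\R$, with $C\cap Y'=Z_1$, and positive integers $k_j$, such that
\[
\|(P_{Y'}P_C)^{k_j}-F_j\|_{Y'}<\eta\qquad(1\le j\le m).
\]
\end{lemma}

\begin{proof}
We choose $\gamma_j\in(0,1]$ and $k_j$ for $j=m,m-1,\ldots,1$. Put $g_j:=\max_{i\ge j}\gamma_id_{Z_i}$, and let $A_j$ be the restriction of $P_{Y'}P_{\epi g_j}$ to $Y'$. We maintain the inequalities
\begin{equation}\label{eq:chain}
\|A_j^{k_i}-F_i\|_{Y'}<\eta\qquad(j\le i\le m).
\end{equation}
For $j=m$, take $\gamma_m:=1$ and use Lemma \ref{lem:epi}(a).

Suppose that the choices have been made down to $j+1$. By Lemma \ref{lem:epi}(b), $\|A_j-A_{j+1}\|_{Y'}\le2R\sqrt{\gamma_j}$. By (C1), we can fix $\gamma_j$ so small that \eqref{eq:chain} holds for all $i>j$.

Now let $y\in Z_{j+1}$. The segment from $y$ to $P_{Z_j}y$ lies in $Z_{j+1}$, where $g_j=\gamma_jd_{Z_j}$. By Lemma \ref{lem:epi}(a), the projection of $y$ onto $\epi(\gamma_jd_{Z_j})$ therefore belongs to the smaller set $\epi g_j$. Hence it is also the projection onto that set, and $A_jy=y_{\gamma_j}\in Z_{j+1}$ in the notation of that lemma with $D=Z_j$. It follows that $A_j^k\to P_{Z_j}$ uniformly on $Z_{j+1}\cap B_{Y'}$. Since $F_{j+1}$ maps $B_{Y'}$ into this set,
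\[
\|A_j^{k+k_{j+1}}-F_j\|_{Y'}\le\|A_j^{k_{j+1}}-F_{j+1}\|_{Y'}+\|(A_j^k-P_{Z_j})F_{j+1}\|_{Y'}<\eta
\]
for large $k$. For such a $k$, put $k_j:=k+k_{j+1}$.

Finally, take $C:=\epi g_1$. The zero set of $g_1$ is $Z_1$, so $C\cap Y'=Z_1$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:proj}}]
Let $Y:=\R^{3n+2}$ and $Y':=Y\times\R$.

\medskip\noindent{\bf Step 1: finitely many sets serve for all maps.}
By the Arzel\`a--Ascoli theorem, $\mathcal N(Q)$ has a finite $\varepsilon/3$-net with respect to $\|\cdot\|_X$. Apply Lemma \ref{lem:dilation} with $\eta=\varepsilon/3$ to each member of the net, and concatenate the resulting lists of sets into one list $D_1,\ldots,D_m$. Every $T\in\mathcal N(Q)$ is then within $2\varepsilon/3$, on $B_X$, of a product of at most $m$ of the projections $P_{D_j}$.

\medskip\noindent{\bf Step 2: three sets serve for the list.}
Put $\eta:=\varepsilon/(6m)$. Take $Z_j$ and $\ell_j$ from Lemma \ref{lem:nest}. Then take $C$ and $k_j$ from Lemma \ref{lem:chain}, applied with accuracy $\eta/\max_j\ell_j$. Define
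\[
C_1:=Y,\qquad C_2:=Y',\qquad C_3:=C.
\]
Their intersection is $Y\cap Z_1=Q$. The word
\[
W_j:=\bigl(P_{C_1}(P_{C_2}P_{C_3})^{k_j}\bigr)^{\ell_j}
\]
maps $B_Y$ into itself, and $\|W_j-P_{D_j}\|_Y\le2\eta$ by (C1). Replace each $P_{D_j}$ by $W_j$ in the product from Step 1. By (C1), the additional error is at most $2m\eta=\varepsilon/3$.
\end{proof}

\section{The theorem for subgradient projections and its proof}\label{sec:sub}

In this section $Y:=\R^{2n+1}$ and $H:=\{(y,t)\in Y\times\R\mid t\le0\}$. Note that $P_H$ is itself a subgradient projection, namely that of the linear function $(y,t)\mapsto t$.

\begin{theorem}\label{thm:sub}
Let $Q\subseteq\R^n$ be a nonempty closed convex set which contains no line. Let $\mathcal E\subseteq\mathcal F(Q)$ be finite or, more generally, equicontinuous. Let $K\subseteq\R^n$ be bounded, and let $\varepsilon>0$. There exists a continuously differentiable convex function $f:\R^{2n+2}\to\R$, with $H\cap\{f\le0\}=Q$, such that for every $T\in\mathcal E$ some word $W$ in $P_H$ and $G_f$ satisfies
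\[
\|Wx-Tx\|\le\varepsilon\qquad\text{for all }x\in K.
\]
\end{theorem}

We first approximate $T$ by a composition of flows. We then approximate each vector field by a sum of fields $-\theta\nabla h$, where $h$ is convex and the speed $\theta$ is an arbitrary positive function. Finally, we store all these fields in one convex function $f$. This function is very steep in the variable $t$, so that $G_f$ acts on $t$ almost as Newton's method does. The number of Newton steps made before returning to $t=0$ selects the field, and the slope of $f$ in $t$ sets the speed.

A \emph{Fej\'er field} is a continuous map $v:Y\to Y$ such that
\[
\ip{v(y)}{q-y}\ge0\qquad(y\in Y,\ q\in Q)
\]
and such that $\dot y=v(y)$ has a unique forward solution from every starting point. Along a solution, the distance to each $q\in Q$ is nonincreasing. Hence the \emph{flow maps} $\Phi_s$ are defined for all $s\ge0$ and are Fej\'er. They are continuous, since uniqueness implies continuous dependence on the starting point \cite[Chapter II]{Hartman}. Let $\mathcal S$ be the closure, with respect to $\|\cdot\|_Y$, of the set of finite compositions of flow maps of Fej\'er fields. By (C2), $\mathcal S$ is closed under composition.

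\begin{lemma}\label{lem:flows}
If $T\in\mathcal F(Q)$, then $TP_X\in\mathcal S$.
\end{lemma}

\begin{proof}
The flow of the Fej\'er field $P_X-\Id$ tends to $P_X$, so $P_X\in\mathcal S$. It therefore suffices, given $\eta>0$, to find $\Psi\in\mathcal S$ with $\|\Psi-T\|_X\le2\eta$.

Write the points of $Y$ as $(x,s,\ell)\in X\times\R\times X$, and call $\ell$ the label. Let $K_\eta:=\{x\in B_X\mid d_Q(x)\ge\eta\}$. If $x\in B_X\setminus K_\eta$, then $Tx$ and $\Psi x$ both lie within $\eta$ of $P_Qx$, for every $\Psi\in\mathcal S$. So only $K_\eta$ matters.

\emph{Recording the starting point.} Put $b(x):=x/\max\{d_Q(x),\eta/2\}^2$ and
\[
v(x,s,\ell):=\bigl(\|\ell\|\,\|b(x)\|\,(P_Qx-x),\ 0,\ d_Q(x)^2b(x)\bigr).
\]
This map is locally Lipschitz. It is a Fej\'er field, because $\ip{P_Qx-x}{q-x}\ge d_Q(x)^2$ for $q\in Q$. Let $c$ be its Lipschitz constant on $B_Y$. Choose $\delta>0$ such that $\delta\|v\|_Y\le\eta/2$ and $e^{c\delta}\le3/2$.

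For $x\in K_\eta$, let $x_t$ be the first component of $\Phi_t(x)$. For $0\le t\le\delta$ we have $\|x_t-x\|\le\eta/2$, and so $d_Q(x_t)\ge\eta/2$. Consequently,
\[
\Phi_\delta(x)=(x_\delta,0,\ell(x)),\qquad\text{where }\ell(x)=\int_0^\delta x_t\,dt.
\]
Gr\"onwall's inequality gives $\|(x_t-x'_t)-(x-x')\|\le\frac12\|x-x'\|$. Hence $\|\ell(x)-\ell(x')\|\ge\frac\delta2\|x-x'\|$ on $K_\eta$. Thus the label determines $x$ continuously.

\emph{Moving along a path selected by the label.} Take $k\ge3$, and put $\vartheta:=\pi/k$ and $\rho:=\cos\vartheta$. We choose $k$ so large that $(1-\rho^k)R\le\eta$. With $p=p(x)$ and $u=u(x)$, define
\[
\xi_j(x):=\bigl(p+\rho^j\cos(j\vartheta)\,u,\ \rho^j\sin(j\vartheta)\,\|u\|\bigr)\in X\times\R\qquad(0\le j\le k).
\]
Then $\xi_0(x)=x$ and $\|\xi_k(x)-Tx\|\le\eta$. A direct calculation gives $\ip{\xi_{j-1}-\xi_j}{p-\xi_j}=0$. The first component of $\xi_{j-1}-\xi_j$ equals $\rho^{j-1}\sin(j\vartheta)\sin(\vartheta)\,u$. By \eqref{eq:pu}, for $q\in Q$,
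\begin{equation}\label{eq:zeno}
\ip{\xi_{j-1}-\xi_j}{q-\xi_j}=\rho^{j-1}\sin(j\vartheta)\sin(\vartheta)\,\ip u{q-p}\le0.
\end{equation}

By Tietze's theorem there are continuous maps $\zeta_j:X\to X\times\R$ with $\zeta_j(\ell(x))=\xi_j(x)$ for $x\in K_\eta$. Put
\[
D_j(\ell):=\cconv(Q\cup\{\zeta_j(\ell)\}),\qquad\Pi_j(\xi,\ell):=(P_{D_j(\ell)}\xi,\ \ell).
\]
The set $D_j(\ell)$ depends continuously on $\ell$ in the Hausdorff distance, so $\Pi_j$ is continuous. The field $\Pi_j-\Id$ keeps the label constant and is Lipschitz in $\xi$. It is a Fej\'er field, and its flow is $\Pi_j+e^{-s}(\Id-\Pi_j)$. Hence $\Pi_j\in\mathcal S$.

By \eqref{eq:zeno}, $P_{D_j(\ell(x))}$ maps $\xi_{j-1}(x)$ to $\xi_j(x)$. These projections are nonexpansive, so $\Psi:=P_X\Pi_k\cdots\Pi_1\Phi_\delta$ satisfies
\[
\|\Psi x-Tx\|\le\|x_\delta-x\|+\eta\le2\eta\qquad(x\in K_\eta).\qedhere
\]
\end{proof}

For the next two lemmas, fix $\kappa\in(0,R]$ and let $L:=\{y\in B_Y\mid d_Q(y)\ge\kappa\}$. Call a smooth convex function $g=g(y,\sigma)$ on $Y\times\R$ \emph{admissible} if
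\[
\sup_{q\in Q}g(q,0)<0<\min_{y\in L}g(y,0)\qquad\text{and}\qquad\sup_{Y\times\R}\partial_\sigma g<0.
\]
Its \emph{drift} is
\[
v_g(y):=-\frac{g(y,0)\,\nabla_yg(y,0)}{(\partial_\sigma g(y,0))^2}.
\]
The drift does not change when $g$ is multiplied by a positive constant.

\begin{lemma}\label{lem:decomp}
If $Q$ contains no line, then every Fej\'er field is a uniform limit on $L$ of finite sums of drifts of admissible functions.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the set of continuously differentiable, strictly convex functions $h:Y\to\R$ with $\sup_Qh<0<\min_Lh$. We first show that $\mathcal H\ne\emptyset$.

The vectors $a$ for which $\ip a\cdot$ is bounded above on $Q$ span $Y$. Indeed, $Q$ is an intersection of half-spaces with such normals, so a nonzero vector orthogonal to all of them would be the direction of a line in $Q$. Choose a basis $(a_i)$ among these vectors. Then $\psi(y):=\sum_ie^{\ip{a_i}y}$ is positive, strictly convex, and bounded on $Q$. Hence $h_0:=d_Q^2-\kappa^2+\alpha_0\psi$ belongs to $\mathcal H$ for small $\alpha_0>0$.

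Let $v$ be a Fej\'er field, let $z\in L$ and $\alpha>0$, and put
\[
a:=-v(z)+\alpha(z-P_Qz),\qquad\beta:=\alpha\kappa^2.
\]
Then $\ip a{z-q}\ge\beta$ for all $q\in Q$. Therefore
\[
h(y):=\frac1{2\beta}\bigl(\beta+\ip a{y-z}\bigr)_+^2+\alpha h_0(y)
\]
belongs to $\mathcal H$. Moreover, $\nabla h(z)=a+\alpha\nabla h_0(z)\to-v(z)$ as $\alpha\to0$. By continuity, compactness and a partition of unity, $v$ is a uniform limit on $L$ of finite sums of fields $-\theta\nabla h$, with $h\in\mathcal H$ and $\theta:L\to[0,\infty)$ continuous. Adding small constants, we may assume that $\theta>0$.

It remains to approximate one such field by a drift. Put $\mu:=\sqrt{h/\theta}$ on $L$, and define
\[
g^0(y,\sigma):=\max_{z\in L}\bigl[h(z)+\ip{\nabla h(z)}{y-z}-\mu(z)\sigma\bigr].
\]
This function is convex and globally Lipschitz, $g^0(\cdot,0)\le h$, and its slopes in $\sigma$ are at most $-\min_L\mu$. At a point $(y,0)$ with $y\in L$, strict convexity shows that the maximum is attained only at $z=y$. So $g^0$ is differentiable there, with value $h(y)$ and gradient $(\nabla h(y),-\mu(y))$.

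Let $g$ be the convolution of $g^0$ with a smooth probability density supported near the origin. As the support shrinks, $g\to g^0$ uniformly on $Y\times\R$. Also $\nabla g\to\nabla g^0$ uniformly on $L\times\{0\}$, because the subdifferential of $g^0$ is upper semicontinuous and is single-valued on this compact set \cite[Sections 24 and 25]{Rock}. Hence $g$ is eventually admissible, and $v_g\to-h\nabla h/\mu^2=-\theta\nabla h$ uniformly on $L$.
\end{proof}

Call $f:Y\times\R\to\R$ \emph{suitable} if it is convex and continuously differentiable, $\partial_tf<0$ everywhere, and $H\cap\{f\le0\}=Q$. For such a function, $G_f$ never decreases the coordinate $t$. Hence $P_HG_f^k$ restricts to a Fej\'er self-map of $Y$ for every $k$. We call compositions of these maps \emph{returning words}.

We also need the regularized maximum (see \cite[Chapter I, Section 5]{Demailly}). Given $\delta>0$, take a smooth even probability density $\chi$ supported in $[-\delta,\delta]$, and set
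\[
\smax_\delta(a_1,\ldots,a_l):=\int_{\R^l}\max_i(a_i+s_i)\prod_i\chi(s_i)\,ds.
\]
This function is smooth and convex. Its partial derivatives are nonnegative and sum to $1$. It lies between $\max_ia_i$ and $\max_ia_i+\delta$, and it equals $a_j$ whenever $a_j\ge a_i+2\delta$ for all $i\neq j$.

\begin{lemma}\label{lem:ladder}
Let $g_1,\ldots,g_m$ be admissible, and put $r_j:=r^{m+1-j}$ for $0<r<1$. There are suitable functions $f_r$ such that, for $1\le j\le m$,
\[
P_HG_{f_r}^{2j-1}(y)=y+r_j^2\bigl(v_{g_j}(y)+o(1)\bigr)\qquad\text{as }r\to0,
\]
uniformly in $y\in L$.
\end{lemma}

\begin{proof}
\emph{Making Newton's method terminate in two steps.} Let $g$ be admissible, with $\partial_\sigma g\le-c<0$. Put $h:=g(\cdot,0)$, and for $y\in L$ put
\[
a(y):=-\frac{h(y)}{\partial_\sigma g(y,0)},\qquad b(y):=\frac{2h(y)}c.
\]
These functions are continuous, and $0<a\le b/2$. For $\alpha\in(0,1)$ let
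\[
\hat g(y,\sigma):=\alpha\bigl(h(y)-c\sigma/2\bigr).
\]
We have $g(y,\sigma)\le h(y)-c\sigma$ for $\sigma\ge0$. Hence, for $y\in L$,
\begin{align*}
(g-\hat g)(y,0)&=(1-\alpha)h(y),\\
(\hat g-g)(y,a(y))&\ge ca(y)/2-(1-\alpha)h(y),\\
(\hat g-g)(y,b(y))&\ge h(y).
\end{align*}
Fix $\alpha$ so close to $1$ that the three right-hand sides are positive on $L$. For small $\delta'>0$, the function $\Gamma:=\smax_{\delta'}(g,\hat g)$ is admissible. For each $y\in L$, it agrees with $g$ near $(y,0)$, and with $\hat g$ near $(y,a(y))$ and near $(y,b(y))$. Thus $v_\Gamma=v_g$ on $L$. Newton's method for $\Gamma(y,\cdot)$ sends $0$ to $a(y)$ and $a(y)$ to $b(y)$, and
\begin{equation}\label{eq:levels}
\Gamma(y,0)>\Gamma(y,a(y))>0=\Gamma(y,b(y)).
\end{equation}

\emph{Definition of $f_r$.} Let $\Gamma_j,a_j,b_j$ be obtained in this way from $g_j$. Put $\Gamma_{m+1}(y,\sigma):=d_Q(y)^2-\sigma$ and $r_{m+1}:=1$. Multiplying $\Gamma_2,\ldots,\Gamma_{m+1}$ successively by small positive constants changes neither the drifts nor the Newton iterates. After doing so, we can choose $\delta>0$ such that, for $1\le j\le m$,
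\begin{equation}\label{eq:priority}
\min_{y\in L}\Gamma_j(y,a_j(y))>3\delta+\max_{y\in L}\Gamma_{j+1}(y,0),\qquad\sup_{q\in Q}\Gamma_j(q,0)<-2\delta.
\end{equation}
Define
\[
f_r(y,t):=\smax_\delta\bigl(\Gamma_1(y,t/r_1),\ldots,\Gamma_{m+1}(y,t/r_{m+1})\bigr).
\]
This function is convex and continuously differentiable, and $\partial_tf_r<0$. The inequality $f_r\ge\Gamma_{m+1}$ gives $H\cap\{f_r\le0\}\subseteq Q$. The second part of \eqref{eq:priority} gives $f_r=0$ on $Q$. So $f_r$ is suitable.

\emph{The orbit.} Let $y\in L$ and $(y_k,t_k):=G_{f_r}^k(y,0)$. We show by induction on $j$ that, uniformly in $y$,
\begin{align}
y_{2j-1}&=y+r_j^2\bigl(v_{g_j}(y)+o(1)\bigr),& t_{2j-1}&=r_j\bigl(a_j(y)+o(1)\bigr),\label{eq:odd}\\
y_{2j}&=y+O(r_j^2),& t_{2j}&=r_j\bigl(b_j(y)+o(1)\bigr).\label{eq:even}
\end{align}
Suppose that, at some point $(y',t')$, the $j$th argument of $\smax_\delta$ is positive and exceeds all the others by more than $2\delta$. Then $f_r$ agrees with that argument nearby, and
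\begin{equation}\label{eq:step}
G_{f_r}(y',t')=(y',t')-\frac{\Gamma_j}{(\partial_\sigma\Gamma_j)^2+r_j^2\|\nabla_y\Gamma_j\|^2}\bigl(r_j^2\nabla_y\Gamma_j,\ r_j\partial_\sigma\Gamma_j\bigr),
\end{equation}
where $\Gamma_j$ and its derivatives are evaluated at $(y',t'/r_j)$.

Consider the point $(y_{2j-2},t_{2j-2})$. It equals $(y,0)$ if $j=1$, and it is described by \eqref{eq:even} with $j-1$ in place of $j$ otherwise. Since $r_{j-1}/r_j=r$, in both cases $y_{2j-2}=y+o(r_j^2)$ and $t_{2j-2}=o(r_j)$. As $r\to0$, the $i$th argument of $\smax_\delta$ at this point tends to
\[
-\infty\ \text{ if }i<j-1,\qquad 0\ \text{ if }i=j-1,\qquad\Gamma_i(y,0)\ \text{ if }i\ge j.
\]
By \eqref{eq:levels} and \eqref{eq:priority}, formula \eqref{eq:step} applies for small $r$. Its point of evaluation tends to $(y,0)$, and \eqref{eq:odd} follows.

At the point $(y_{2j-1},t_{2j-1})$, the $i$th argument tends to
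\[
-\infty\ \text{ if }i<j,\qquad\Gamma_j(y,a_j(y))\ \text{ if }i=j,\qquad\Gamma_i(y,0)\ \text{ if }i>j.
\]
Again \eqref{eq:step} applies, now with a point of evaluation tending to $(y,a_j(y))$. This gives \eqref{eq:even}. All the limits are uniform, since $L$ is compact and $a_j,b_j$ are bounded away from zero on it.

Finally, $t_{2j-1}\ge0$, so $P_H(y_{2j-1},t_{2j-1})=y_{2j-1}$. The lemma follows from \eqref{eq:odd}.
\end{proof}

\begin{lemma}\label{lem:euler}
Suppose that $Q$ contains no line. Given finitely many flow maps of Fej\'er fields and $\eta>0$, there is one suitable function $f$ such that each of these maps is within $\eta$ of a returning word, with respect to $\|\cdot\|_Y$.
\end{lemma}

\begin{proof}
\emph{One Euler step.} Fix $\kappa\in(0,R]$. By Lemma \ref{lem:decomp}, each of the fields $v$ involved is within $\kappa/2$, on $L$, of a sum $\sum_{j\in I(v)}v_{g_j}$. Apply Lemma \ref{lem:ladder} to the list of all these functions $g_j$, with $1/r$ an integer. Then $n_j:=r^2/r_j^2$ is an integer. Let $V$ be the composition, in any order, of the words
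\[
\bigl(P_HG_{f_r}^{2j-1}\bigr)^{n_j},\qquad j\in I(v).
\]
Let $y\in B_Y$ with $d_Q(y)\ge2\kappa$. Consider the points obtained after each factor $P_HG_{f_r}^{2j-1}$ in the evaluation of $Vy$. They lie in $B_Y$. As long as they lie in $L$, their total displacement is $O(r^2)$, so for small $r$ they never leave $L$. By uniform continuity of the drifts,
\[
Vy=y+r^2\Bigl(\sum_{j\in I(v)}v_{g_j}(y)+o(1)\Bigr)
\]
uniformly in $y$. Fix a sufficiently small $r$ and put $\Delta:=r^2\le\kappa$. We obtain one suitable $f$ and, for each of the fields $v$, a returning word $V$ such that
\begin{equation}\label{eq:euler}
\|Vy-y-\Delta v(y)\|\le\kappa\Delta\qquad\text{whenever }y\in B_Y\text{ and }d_Q(y)\ge2\kappa.
\end{equation}

\emph{Convergence.} Carry out this construction for a sequence $\kappa_\nu\to0$. Let $\Phi_s$ be one of the given flow maps, with field $v$, and put $N_\nu:=\lfloor s/\Delta_\nu\rfloor$. We claim that $\|V_\nu^{N_\nu}-\Phi_s\|_Y\to0$. This proves the lemma.

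Suppose not. After passing to a subsequence, there are $\zeta>0$ and points $y_\nu\to y$ in $B_Y$ with
\begin{equation}\label{eq:contra}
\|V_\nu^{N_\nu}y_\nu-\Phi_sy\|\ge3\zeta.
\end{equation}
Let $k_\nu$ be the first $k\le N_\nu$ with $d_Q(V_\nu^ky_\nu)\le\zeta$, and let $k_\nu:=N_\nu$ if there is no such $k$. Consider the polygon which passes through $V_\nu^ky_\nu$ at time $k\Delta_\nu$, for $0\le k\le k_\nu$. By \eqref{eq:euler}, for large $\nu$ these polygons are uniformly Lipschitz and satisfy the integral form of $\dot y=v(y)$ up to an error which tends to zero. By the Arzel\`a--Ascoli theorem and uniqueness, along a further subsequence,
\[
k_\nu\Delta_\nu\to s'\le s\qquad\text{and}\qquad V_\nu^{k_\nu}y_\nu\to\Phi_{s'}y.
\]
If $k_\nu=N_\nu$ infinitely often, then $s'=s$, which contradicts \eqref{eq:contra}. Otherwise $q:=P_Q\Phi_{s'}y$ is within $\zeta$ of $\Phi_{s'}y$. The Fej\'er property then gives $\|\Phi_sy-q\|\le\zeta$ and $\limsup_\nu\|V_\nu^{N_\nu}y_\nu-q\|\le\zeta$. This again contradicts \eqref{eq:contra}.
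\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:sub}}]
The family $\mathcal E$ has a finite $\varepsilon/3$-net with respect to $\|\cdot\|_X$. By Lemma \ref{lem:flows}, for each member $T$ of the net, $TP_X$ is within $\varepsilon/3$ of a finite composition of flow maps. Only finitely many flow maps occur altogether. By Lemma \ref{lem:euler} and (C2), one suitable $f$ allows us to approximate all these compositions within $\varepsilon/3$ by returning words. Hence for every $T\in\mathcal E$ there is a returning word $W$ with
\begin{equation}\label{eq:strong}
\|W-TP_X\|_Y\le\varepsilon.
\end{equation}
Restricting to $K\subseteq B_X$ completes the proof.
\end{proof}

\section{Optimality and consequences}\label{sec:opt}

The map $-\Id$ belongs to $\mathcal N(\{0\})$. The next theorem therefore shows that the number of operators cannot be reduced in either universality theorem, even if all BIP operators are allowed in place of words.

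\begin{theorem}\label{thm:lower}
Consider, in a Euclidean space of any dimension, a family consisting either of two orthogonal projections onto closed convex sets containing $0$, or of one subgradient projection $G_f$ with $f(0)\le0$. Let $W$ be a BIP operator of this family, with $\tau$ as in Algorithm \ref{alg:BIP}. Then for every unit vector $e$,
\[
\max\{\|W(e)+e\|,\ \|W(-e)-e\|\}>\tau^3/100.
\]
\end{theorem}

\begin{proof}
Suppose that both norms are at most $\varepsilon:=\tau^3/100$. Consider the two finite orbits which start at $e$ and at $-e$. Along each of them the squared norm decreases by at most $2\varepsilon$. We shall find a point $y$ of one of the orbits such that both orbits $(z^k)$ satisfy
\begin{equation}\label{eq:self}
\|z^k-y\|\le\|z^j-y\|+0.6\qquad(j\le k).
\end{equation}

\medskip\noindent{\bf Step 1: \eqref{eq:self} is impossible.}
By symmetry, let $y$ lie on the orbit of $e$. Then $\|W(e)-y\|\le0.6$, so $\|-e-y\|\le0.6+\varepsilon$. Applying \eqref{eq:self} to the other orbit gives $\|W(-e)-y\|\le1.2+\varepsilon$, so $\|e-y\|\le1.2+2\varepsilon$. Hence $2\le1.8+3\varepsilon$, which is false.

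\medskip\noindent{\bf Step 2: one subgradient projection.}
Let $y$ minimize $f$ over the two orbits. The gradient inequality gives $\ip{z^{k+1}-z^k}{z^k-y}\le0$. Therefore
\[
\|z^{k+1}-y\|^2\le\|z^k-y\|^2+\|z^{k+1}-z^k\|^2.
\]
By \eqref{eq:energy} with $q=0$, we have $\sum_k\|z^{k+1}-z^k\|^2\le4\varepsilon/\tau\le0.04$. This proves \eqref{eq:self}.

\medskip\noindent{\bf Step 3: two orthogonal projections.}
Let $P_1,P_2$ be the projections and $d_1,d_2$ the corresponding distance functions. Let $y$ minimize $\max\{d_1,d_2\}$ over the two orbits, and let $\rho$ be the minimum. For either orbit put
\[
a_{k,i}:=\lambda_kw_k(i)d_i(z^k),\qquad\Lambda:=\sum_{k,i}a_{k,i}.
\]
The length of the orbit is at most $\Lambda$, so $\Lambda\ge2-\varepsilon$. By \eqref{eq:energy},
\begin{equation}\label{eq:E}
\sum_{k,i}a_{k,i}d_i(z^k)\le2\varepsilon/\tau=\tau^2/50.
\end{equation}
Comparing $y$ with $P_iy$ gives $\ip{z-P_iz}{z-y}\ge d_i(z)(d_i(z)-d_i(y))$. Expanding the square and using $\lambda_k\le2$, we get
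\begin{equation}\label{eq:almost}
\|z^{k+1}-y\|^2\le\|z^k-y\|^2+2\rho(a_{k,1}+a_{k,2}).
\end{equation}
If $\rho=0$, then \eqref{eq:self} follows. Assume that $\rho>0$, and put $\theta:=\min\{\rho,\tau/5\}$.

Split $\Lambda=\Lambda_++\Lambda_-$ according to whether $d_i(z^k)\ge\theta$ or $d_i(z^k)<\theta$. By \eqref{eq:E}, $\theta\Lambda_+\le\tau^2/50$. To estimate $\Lambda_-$, let $\psi:=\min\{d_1,d_2,\theta\}$. If both distances at $z^k$ are at least $\theta$, then $\psi(z^{k+1})\le\psi(z^k)$. If $d_i(z^k)<\theta$, then the other index $i'$ satisfies $d_{i'}(z^k)\ge\rho\ge\theta$. By convexity of $d_i$ and the inequality $|1-\lambda_k|\le1-\tau\lambda_k/2$,
\begin{align*}
\psi(z^{k+1})\le d_i(z^{k+1})&\le w_k(i)|1-\lambda_k|d_i(z^k)+w_k(i')\bigl(d_i(z^k)+\lambda_kd_{i'}(z^k)\bigr)\\
&\le\psi(z^k)-\tfrac\tau2a_{k,i}+a_{k,i'}.
\end{align*}
Summing over $k$ gives $\frac\tau2\Lambda_-\le\theta+\Lambda_+$. Hence
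\[
\theta\Lambda\le\frac{2\theta^2}\tau+\frac3\tau\,\theta\Lambda_+\le0.08\tau+0.06\tau=0.14\tau.
\]
If $\theta=\tau/5$, then $\Lambda\le0.7$, which is false. So $\theta=\rho$ and $2\rho\Lambda\le0.28$. Now \eqref{eq:almost} yields \eqref{eq:self}.
\end{proof}

We next show that the two theorems allow us to follow a whole run of Algorithm \ref{alg:BIP}, with a control that does not depend on the starting point.

\begin{corollary}\label{cor:shadow}
Consider Algorithm \ref{alg:BIP} in $X$, with fixed cutters, relaxation parameters and weights, where $\sum_kw_k(i)=\infty$ for every $i$. Let $K\subseteq X$ be bounded and let $\varepsilon>0$. Assume that either
\begin{enumerate}
\item[(a)] all the cutters are firmly nonexpansive, or
\item[(b)] $Q$ contains no line.
\end{enumerate}
Then there is a family with common fixed point set $Q$, consisting of three orthogonal projections on $\R^{3n+4}$ in case (a) and of two continuous subgradient projections on $\R^{2n+2}$ in case (b), with the following property. For some eventually cyclic control and some integers $0=\nu_0\le\nu_1\le\cdots$ tending to infinity, the unrelaxed sequential iterates $(z^\nu)$ which start at $z^0=x^0$ satisfy
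\[
\|z^{\nu_k}-x^k\|\le\varepsilon\qquad\text{for all }k\ge0\text{ and all }x^0\in K.
\]
Both sequences converge to points of $Q$, and their limits are within $\varepsilon$ of each other.
\end{corollary}

\begin{proof}
The continuous functions $x^0\mapsto d_Q(x^k)$ decrease to zero, by \eqref{eq:energy} and \cite[Theorem 5.1]{CRZ}. By Dini's theorem there is $k_0\ge1$ such that $d_Q(x^{k_0})\le\varepsilon/4$ for all $x^0\in B_X$.

We choose words $W_0,\ldots,W_{k_0-1}$ in one family such that
\[
\|W_{k-1}\cdots W_0x^0-x^k\|\le\varepsilon/4\qquad(k\le k_0,\ x^0\in B_X).
\]
In case (a), apply Theorem \ref{thm:proj} on $B_X$, with accuracy $\varepsilon/(4k_0)$, to the operators $S_k\in\mathcal N(Q)$, and use the nonexpansivity of the words. In case (b), apply \eqref{eq:strong} and (C2) to the maps $S_kP_X$.

The control runs through these words and then continues cyclically. For $k\le k_0$, let $\nu_k$ be the total length of the first $k$ words. For $k>k_0$, put $\nu_k:=\nu_{k_0}+k-k_0$. With $q:=P_Qx^{k_0}$, Fej\'er monotonicity gives $\|x^k-q\|\le\varepsilon/4$ and $\|z^{\nu_k}-q\|\le\varepsilon/2$ for all $k\ge k_0$. Convergence follows from \cite[Theorem 5.1]{CRZ}.
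\end{proof}

\begin{remark}
Suppose that the map $T$ in Theorem \ref{thm:proj} or Theorem \ref{thm:sub} takes its values in $Q$, and continue the approximating word cyclically. By Fej\'er monotonicity, the limit of the method is within $\varepsilon$ of $Tx^0$ for every $x^0\in K$. For instance, with the first map of Example \ref{ex:inversion}, distant starting points in $K$ are sent close to the center of the ball. For $Q$ without lines, the solution found by two subgradient projections can depend on the starting point approximately as any continuous Fej\'er retraction does.
\end{remark}

\begin{remark}
The hypothesis on lines in Theorem \ref{thm:sub} is necessary, except in the trivial case $Q=X$. Suppose that $Q\ne X$ contains a line with direction $e$. A finite convex function which is nonpositive on $Q$ is constant on all lines with this direction \cite[Theorem 8.6]{Rock}. Hence every BIP operator built from subgradient projections that fix $Q$ satisfies $W(x+e)=W(x)+e$. Now take a continuous $\theta:X\to[1/2,1]$ with $\theta(x+e)\neq\theta(x)$ for some $x\notin Q$. The continuous cutter $\Id+\theta\cdot(P_Q-\Id)$ violates this identity, and so it cannot be approximated.
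\end{remark}

\begin{remark}
In general the operators must depend on $\varepsilon$. Fix finitely many continuous cutters which fix $0$, and a unit vector $e$. Let $I_e:=\{i\mid T_ie\ne e\}$. There are $\rho\in(0,1)$ and $c,c'>0$ such that $c\le\|T_iz-z\|\le c'$ whenever $i\in I_e$ and $\|z-e\|\le\rho$. Put $s_k:=\lambda_k\sum_{i\in I_e}w_k(i)$. A step which starts in this ball increases the distance to $e$ by at most $c's_k$. By \eqref{eq:energy}, it decreases the squared norm by at least $\tau c^2s_k$. An orbit of $e$ which leaves the ball therefore loses at least $\tau c^2\rho/c'$ of its squared norm. So the orbits of $e$ under this family cannot come arbitrarily close to $-e$. This is the mechanism behind the convergence proofs in \cite{AC,CRZ}.
\end{remark}

\begin{remark}
We close with possible extensions. Section \ref{sec:proj} uses finite dimensionality only to obtain a finite net. For finitely many maps $T$, Theorem \ref{thm:proj} therefore holds, with the same proof, in every real Hilbert space $X$, with $X^3\times\R^4$ in place of $\R^{3n+4}$. Section \ref{sec:sub} relies on compactness throughout, and we do not know whether Theorem \ref{thm:sub} has an analogue on bounded subsets of a Hilbert space. We also do not know the least dimensions which can replace $3n+4$ and $2n+2$.
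\end{remark}

\end{document}
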